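# Capacitated Metric Labeling: The Aspect Ratio Governs the Capacity Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Capacitated Metric Labeling, the $n$ nodes of a weighted graph are assigned to $k$ labels in a metric space so as to minimize assignment and separation costs, subject to a capacity on each label. Andrews, Hajiaghayi, Karloff and Moitra asked how far the capacities must be violated before the cost can be approximated. We answer in terms of the aspect ratio $\Delta$ of the label metric.

For every $\alpha\ge\log^3(nk)$ we give a randomized $O(\alpha)$-approximation algorithm that violates capacities by a factor $O(1+\log^2\Delta/\log\alpha)$. This factor does not grow with the number of nodes or labels. The running time is polynomial in the input size and $\Delta$.

We prove a matching lower bound of $\Omega(\log^2\Delta/\log\alpha)$ for $\log\Delta\le\alpha\le\Delta^{c/\log\log\Delta}$, by a reduction from satisfiability that takes time $N^{O(\log\Delta)}$ on formulas of size $N$. As a consequence, a polylogarithmic ratio with violation $O(\log k)$ is achievable when $\log\Delta=O(\sqrt{\log k\log\log (nk)})$, but not in general unless NP has randomized quasi-polynomial-time algorithms. We also show that any constant violation forces a ratio linear in $\Delta$, unless $P=NP$.

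## 1 Introduction

An instance of Capacitated Metric Labeling [1] consists of a graph $G=(V,E)$ with edge weights $w$, a label set $L$ with a distance function $d$, assignment costs $\phi$, and a capacity $l_i$ for each label $i$. We seek $f:V\to L$ that sends at most $l_i$ nodes to each label $i$ and minimizes

$$\sum_{u}\phi(u,f(u))+\sum_{\{u,v\}\in E}w(u,v)\,d(f(u),f(v)).$$

Without capacities this is the Metric Labeling problem of Kleinberg and Tardos [9]. We write $n=|V|$ and $k=|L|$.

No finite approximation ratio is possible with exact capacities unless $P=NP$ [1]. One therefore allows the algorithm to exceed them by some factor, called the *violation*, and compares its cost with that of the best labeling that respects them. For the uniform metric with equal capacities, Naor and Schwartz [12] and Andrews, Hajiaghayi, Karloff and Moitra [1] obtained logarithmic ratios with violation $O(\log k)$. For general distances, [1] showed that violation $(\log k)^{1/2-\epsilon}$ is necessary under a standard complexity assumption. It asked whether violation $O(\log k)$ suffices for a polylogarithmic ratio.

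Those bounds are all functions of the number of labels. We show that the violation can be bounded by a function of the *aspect ratio* $\Delta$ alone, the ratio of the largest to the smallest distance between distinct labels. Over a wide range of approximation ratios $\alpha$, the violation needed is

$$\Theta\!\left(\frac{\log^2\Delta}{\log\alpha}\right).$$

An algorithm with ratio $\alpha$ must distinguish about $\log\Delta/\log\alpha$ scales of distance, and each scale contributes $\log\Delta$ to the violation.

### 1.1 Violation Independent of the Number of Labels

Our algorithm allows the size of a node to depend on its label, as in the Generalized Assignment Problem [15].

**Theorem 1.1.** *There is a randomized algorithm that, given an integer $\sigma\ge2$ and a feasible instance whose label metric has aspect ratio $\Delta$, returns a labeling of expected cost $O(\sigma\log n\log k)\,OPT$. The violation is always $O(\log^2\Delta/\log\sigma)$ if $\sigma<\Delta$, and at most $6$ if $\sigma\ge\Delta$. The expected running time is polynomial in the input size and $\Delta$.*

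For $\alpha\ge\log^3(nk)$, the choice $\sigma=\lceil\alpha^{1/3}\rceil$ gives the bound in the abstract. The theorem does not cover semimetrics in which distinct labels are at distance zero.

The closest earlier results concern the uniform metric without assignment costs. There, Krauthgamer, Naor, Schwartz and Talwar [10] obtained constant violation. Makarychev and Makarychev [11] obtained violation $5+\epsilon$ and ratio $O(\sqrt{\log n\log k})$, even for label-dependent sizes. Their argument also handles assignment costs, and the case $\sigma\ge\Delta$ of Theorem 1.1 is essentially theirs. Treating a general metric as uniform, however, loses a factor $\Delta$ in the cost.

We replace the graph by a tree, as in [1], and the metric by a tree of depth $h$, as in [9]. We then impose the conditional expectation constraint of [1] at every scale. Lifted linear programs for packing problems on trees appear in [2, 3]. They have quasi-polynomial size at logarithmic depth, and their analyses end with a union bound over the constraints. Our program is smaller because it records only *where* a path in the graph's tree was cut at each scale, and forgets the labels above those cuts.

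To avoid the union bound, we let some labels overflow and move their nodes to a reserve labeling of constant violation. A move can stretch an edge by a factor $\Delta$. The main lemma shows that a node is moved with probability at most $1/\Delta$, *even after conditioning on the event that a given incident edge is cut*, however unlikely that event is.

### 1.2 Matching Bicriteria Hardness

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all integers $\Delta\ge1/c$ and $\alpha$ with $\log\Delta\le\alpha\le\Delta^{c/\log\log\Delta}$. A 3-CNF formula of size $N$ can be transformed, deterministically in time $N^{O(\log\Delta)}$, into an instance of aspect ratio at most $\Delta$ and a number $c^*$ such that:*

- *if the formula is satisfiable, then $OPT\le c^*$;*
- *otherwise, every labeling of cost at most $\alpha c^*$ has violation more than $c\log^2\Delta/\log\alpha$.*

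*The graph is a tree, the metric is an ultrametric, and all capacities are one.*

For fixed $\Delta$ and $\alpha$ this is an NP-hardness result. Letting them grow determines the violation needed for a polylogarithmic ratio.

**Corollary 1.1.** *Fix $b\ge3$ and consider instances with $\Delta\le nk$. Ratio $O(\log^b(nk))$ is achievable in randomized polynomial time with violation $O(1+\log^2\Delta/\log\log(nk))$.*

*Suppose that NP has no randomized quasi-polynomial-time algorithms. Then, for some $c_b>0$, no polynomial-time algorithm with this ratio has violation $O(1)+c_b\log^2\Delta/\log\log(nk)$. Nor does any have violation $O((\log k)^{2-\epsilon})$ for a fixed $\epsilon>0$.*

Thus the open question of [1] has a positive answer when $\log\Delta=O(\sqrt{\log k\log\log(nk)})$ and, under this assumption, a negative answer in general. At the other end of the tradeoff, the factor $\Delta$ that we pay for constant violation is unavoidable.

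**Theorem 1.3.** *There is a constant $c'$ such that, for all fixed integers $K\ge2$ and $\Delta\ge K^{c'K}$, it is NP-hard to find a labeling of violation less than $K$ and cost at most $(\Delta/K^{c'K})\,OPT$ in feasible instances of aspect ratio $\Delta$.*

The reductions take products of set systems of the kind introduced by Feige [7]. The first phase of our analysis is a coverage recursion modeled on that of Halperin and Krauthgamer [8]. Nearly log-squared hardness is also known for shortest paths with vector costs [4]. Since our distances are bounded, an algorithm can afford to misplace a small fraction of the nodes, so exhibiting one overloaded label is not enough. The second phase therefore bounds the *total excess* above a threshold, and nearly doubles that threshold at each stage.

## 2 Definitions

Node $u$ has a size $p(u,i)\ge0$ on label $i$, and capacities are normalized to one. The model of [1] is the case $p(u,i)=1/l_i$. The *load* of label $i$ under $f$ is $\sum_{u:f(u)=i}p(u,i)$, and the violation of $f$ is its largest load. $OPT$ is the least cost of a labeling with all loads at most one. We allow $\phi(u,i)=\infty$ to forbid an assignment, and call an instance feasible if $OPT<\infty$.

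Distances between distinct labels are scaled to lie in $[1,\Delta]$. We assume $n,k\ge2$, take $\log$ to base two, and write $z_+=\max\{z,0\}$. In a rooted tree $T$, the subtree rooted at $v$ is $T_v$.

### 2.1 Hierarchical Decompositions

Let $T$ be a tree with leaf set $V$. Give each edge $e$ of $T$ the weight $w_T(e)$ equal to the total weight of the edges of $G$ whose ends it separates. By the triangle inequality, every semimetric $\rho$ on $V(T)$ satisfies

$$\sum_{\{u,v\}\in E}w(u,v)\rho(u,v)\le\sum_{\{u,v\}\in E(T)}w_T(u,v)\rho(u,v).\tag{2.1}$$

**Theorem 2.1 (Räcke [13]).** *Let $G$ be connected, with edge weights within a factor $W$ of each other. In polynomial time one can sample a rooted tree $T$ of height $O(\log(nW))$ with leaf set $V$, and a map $m:V(T)\to V$ fixing the leaves, such that for every semimetric $\delta$ on $V$,*

$$\mathbb E\sum_{\{u,v\}\in E(T)}w_T(u,v)\,\delta(m(u),m(v))\le O(\log n)\sum_{\{u,v\}\in E}w(u,v)\,\delta(u,v).$$

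This form follows from Räcke's congestion bound by summing $\delta$ along the routing paths, as in [1, Lemma 3.1]. For the height, see [5, Lemma 6].

**Theorem 2.2 (Fakcharoenphol, Rao and Talwar [6]).** *Given a metric $d$ on $k$ points, one can sample in polynomial time an ultrametric $d'\ge d$ with $\mathbb E\,d'(i,i')\le O(\log k)\,d(i,i')$ for all $i,i'$.*

## 3 Reduction to a Pair of Trees

Fix an optimal labeling $f^*$.

**The graph.** Guess the largest weight $w^*$ of an edge cut by $f^*$. Contract all heavier edges, adding sizes and assignment costs. Then add $w^*/(n^2\Delta)$ to the weight of every pair. The cost of $f^*$ rises by at most $w^*\le OPT$, and all weights are now within a factor $O(n^4\Delta)$ of each other. Sample $T$ from Theorem 2.1. Its height is $H=O(\log(n\Delta))$.

One further guess is that $f^*$ cuts no edge of positive weight. In that case we contract all such edges and let $T$ be a star with zero weights. We run the algorithm for every guess whose linear program below is feasible, and return the cheapest result. The violation bound will hold for every guess, so we analyze the correct one.

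**The labels.** Suppose $\sigma<\Delta$. Sample $d'$ from Theorem 2.2, independently of $T$. Truncate it at $\Delta$ and round its nonzero values up to powers of $\sigma$. The resulting ultrametric $d_R$ is described by a tree $R$ whose leaves are the labels, all at depth $h=\lceil\log_\sigma\Delta\rceil+1$. Labels whose ancestors first differ at depth $j$ are at distance $\lambda_j=\sigma^{h-j}$.

If $\sigma\ge\Delta$, let $R$ be a star, with $h=1$ and $\lambda_1=\Delta$. In both cases $d\le d_R$ and $\mathbb E\,d_R\le O(\sigma\log k)\,d$.

### 3.1 A Linear Program

Internal nodes of $T$ get size zero and assignment cost zero on every label.

**Definition 3.1.** A *state* of depth $j\ge1$ is a tuple $s=(a;r_1,\dots,r_j)$. Here $a$ is a node of $R$ at depth $j$, and $r_1,\dots,r_j$ are nodes of $T$ with $r_{t+1}\in T_{r_t}$. The *top* of $s$ is $r_j$. Its *parent* is obtained by replacing $a$ with its parent and dropping $r_j$. There is one state $s_0$ of depth zero, whose top is the root of $T$. A state of depth $h$ has *label* $a$.

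Given $a$ and $r_j$, the other entries form a monotone sequence on a path with at most $H+1$ nodes. Hence there are at most $|V(R)|\,|V(T)|\,2^{H+h}$ states, which is polynomial in $n$, $k$ and $\Delta$.

We have a variable $x(s,u)\ge0$ for each state $s$ and each $u\in V(T)$, fixed to zero unless $u\in T_{\mathrm{top}(s)}$. Let $x_i(s,u)$ be the sum of $x(s',u)$ over the depth-$h$ states $s'$ with label $i$ that equal or descend from $s$. The constraints are

$$x(s_0,u)=1,\qquad x(s,u)=\sum_{s'\text{ child of }s}x(s',u)\quad\text{if $s$ has depth less than }h,\tag{3.1}$$

$$x(s,v)\le x(s,u)\quad\text{if }u\in T_{\mathrm{top}(s)}\text{ and $v$ is a child of }u,\tag{3.2}$$

$$\sum_{u\in T_v}p(u,i)\,x_i(s,u)\le x(s,v)\quad\text{for all $s$, all }i\in L\text{ and all }v\in T_{\mathrm{top}(s)}.\tag{3.3}$$

Put $\delta_j(u,v)=\sum_{s\text{ of depth }j}|x(s,u)-x(s,v)|$ and $A=\sum_{u,i}\phi(u,i)\,x_i(s_0,u)$. We minimize

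$$A+\sum_{\{u,v\}\in E(T)}w_T(u,v)\sum_{j=1}^h\lambda_j\delta_j(u,v),$$

and call the optimum $LP$.

**Lemma 3.1.** *The program is feasible, and $\mathbb E[LP]\le O(\sigma\log n\log k)\,OPT$.*

*Proof.* Label each $u\in V(T)$ by $f^*(m(u))$, and let $a_j(u)$ be the depth-$j$ ancestor of this label. Let $r_j(u)$ be the highest ancestor of $u$ such that $a_j$ is constant on the path between them. The depth-$j$ state of $u$ is $(a_j(u);r_1(u),\dots,r_j(u))$. Let $x(s,u)$ indicate that $s$ is a state of $u$. Then (3.1) holds.

Adjacent nodes have the same depth-$j$ state exactly when they have the same $a_j$. So if $u$ has state $s$, then so does every node between $u$ and $\mathrm{top}(s)$. This gives (3.2). It also shows that the left side of (3.3) vanishes when $x(s,v)=0$. When $x(s,v)=1$, that side is at most the load of $i$ under $f^*$.

An edge of $T$ whose labels first differ at depth $j$ contributes $2\sum_{j'\ge j}\lambda_{j'}\le4\lambda_j$ per unit weight. Theorem 2.1 and the bound on $\mathbb E\,d_R$ finish the proof. ∎

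### 3.2 A Cutting Procedure

Let $x$ be an optimal solution. By (3.2), the nodes with $x(s,u)>0$ form a subtree of $T$, on which $x(s,\cdot)$ is nonincreasing away from the root.

**Cutting Procedure:**
- Choose $\theta\in[1,2)$ uniformly at random.
- For each state $s$, consider the edges of its subtree. Delete the edge from a parent $u$ to a child $v$ if $x(s,v)<\theta2^{-t}\le x(s,u)$ for some integer $t$.
- Call the resulting components the *cells* of $s$.

Cells of different states are regarded as different. For a cell $Q$ of $s$, let $x(Q,u)$ equal $x(s,u)$ if $u\in Q$, and zero otherwise. Define

$$\rho_j(u,v)=\sum_{Q\text{ of depth }j}|x(Q,u)-x(Q,v)|,\qquad B=\sum_{\{u,v\}\in E}w(u,v)\sum_{j=1}^h\lambda_j\rho_j(u,v).$$

For a set $U$ of nodes with $x(s,u)>0$, define

$$\psi_i(s,U)=\sum_{u\in U}p(u,i)\frac{x_i(s,u)}{x(s,u)}.$$

This is the load that $U$ is expected to put on label $i$ once its nodes have reached state $s$.

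**Lemma 3.2.** *We have $\psi_i(s_0,V)\le1$, and $\psi_i(s,Q)\le2$ for every cell $Q$ of $s$. Moreover, $\mathbb E_\theta[A+B]\le5\,LP$.*

*Proof.* The first bound is (3.3) at the root. If $v$ is the highest node of $Q$, then $x(s,u)\ge x(s,v)/2$ for all $u\in Q$. So (3.3) at $v$ gives the second bound.

Let $u$ be the parent of $v$. A state $s$ of depth $j$ contributes $|x(s,u)-x(s,v)|$ to $\rho_j(u,v)$, plus a further $2x(s,v)$ if the edge is deleted for $s$. The points $\theta2^{-t}$ have density at most $2/z$ at $z>0$. So deletion has probability at most $2(x(s,u)-x(s,v))/x(s,v)$. Hence $\mathbb E\rho_j(u,v)\le5\delta_j(u,v)$. Each $\rho_j$ is a semimetric, and (2.1) completes the proof. ∎

From now on the cells are fixed, and we label only the nodes of $V$.

## 4 Rounding without a Union Bound

### 4.1 Top-Down Rounding

A *group* is a pair $(s,U)$, where $U$ is a subset of a cell of $s$. A *draw* for $s$ is a pair $(Q,t)$, where $Q$ is a cell of a child of $s$ and $t\in(0,1]$. The draw *captures* $u\in U$ if $x(Q,u)\ge t\,x(s,u)$.

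Let $\mu$ be the product of counting measure on cells and Lebesgue measure on $(0,1]$. By (3.1), the draws that capture a given node have measure exactly one. The following procedure applies the rounding of [9] independently in each group.

**Top-Down Rounding Procedure:**
- Start with the group $(s_0,V)$.
- While some nonempty group has depth less than $h$:
  - Take the oldest such group $(s,U)$ and choose a uniformly random draw $(Q,t)$ for $s$.
  - Remove the captured set $Z$ from $U$. If $Z\neq\emptyset$, create the group $(s',Z)$, where $s'$ is the state of $Q$.
- Let $f(u)$ be the label of the final state of $u$.

Two nodes are *separated at depth $j$* if they enter the same group of depth $j-1$ but different groups of depth $j$. In that case $d(f(u),f(v))\le\lambda_j$. Nodes that are never separated get the same label.

**Lemma 4.1.** *We have $\Pr[f(u)=i]=x_i(s_0,u)$. Nodes $u$ and $v$ are separated at depth $j$ with probability at most $2\rho_j(u,v)$.*

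*Proof.* A node $u$ in state $s$ moves to a child $s'$ with probability $x(s',u)/x(s,u)$. So it reaches each state $s$ with probability $x(s,u)$, which proves the first claim.

Fix $s$ of depth $j-1$. The two nodes enter a common group with state $s$ with probability at most $\min\{x(s,u),x(s,v)\}$. They are then separated only if the first draw to capture either of them does not capture both. This has probability at most

$$\sum_Q\left|\frac{x(Q,u)}{x(s,u)}-\frac{x(Q,v)}{x(s,v)}\right|\le\frac{2\sum_Q|x(Q,u)-x(Q,v)|}{\max\{x(s,u),x(s,v)\}},$$

where $Q$ ranges over the cells of the children of $s$. Multiply the two bounds and sum over $s$. ∎

### 4.2 A Conditional Tail Bound

Call a label *overloaded* if its load under $f$ exceeds $\Lambda=16h(3+\ln\Delta)$.

**Lemma 4.2 (Conditional Tail Lemma).** *For all nodes $u\ne v$, the label $f(u)$ is overloaded with probability at most $1/\Delta$, and*

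$$\Pr[u,v\text{ are separated and $f(u)$ is overloaded}]\le\frac1\Delta\Pr[u,v\text{ are separated}].$$

*Proof.* Put $\kappa=1/(8h)$ and $\kappa_j=\kappa-4\kappa^2j$, so that $\kappa_h=1/(16h)$. For a label $i$, consider the potential

$$\Psi=\exp\Big(\sum_{\text{groups }(s,U)}\kappa_{\mathrm{depth}(s)}\,\psi_i(s,U)\Big).$$

Initially $\Psi\le e^\kappa$. At the end $\Psi=\exp(\kappa_h\cdot\mathrm{load}(i))$.

*The effect of one draw.* Suppose that a draw in a group $(s,U)$ of depth $j$ captures $Z$ and moves it to state $s'$. Write $\gamma^+=\psi_i(s',Z)$ and $\gamma^-=\psi_i(s,Z)$. Both lie in $[0,2]$ by Lemma 3.2. A node $y\in U$ is moved to $s'$ by draws of measure $x(s',y)/x(s,y)$, and $\sum_{s'}x_i(s',y)=x_i(s,y)$. Therefore

$$\int\gamma^+d\mu=\int\gamma^-d\mu=\psi_i(s,U)\le2.$$

The draw multiplies $\Psi$ by $e^z$, where $z=\kappa_{j+1}\gamma^+-\kappa_j\gamma^-$. Since $|z|\le1/4$, we have $e^z-1\le z+z^2$. Also $z^2\le2\kappa^2(\gamma^++\gamma^-)$. Hence

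$$\int(e^z-1)\,d\mu\le(\kappa_{j+1}-\kappa_j+4\kappa^2)\,\psi_i(s,U)=0.\tag{4.1}$$

We will also use the cruder bound

$$\int(e^z-1)_+\,d\mu\le\int2\kappa\gamma^+d\mu\le4\kappa.\tag{4.2}$$

*Conditioning.* Call a draw *special* if it is made in the group containing $u$ and captures $u$ or $v$. Exactly $h$ special draws capture $u$, and at most one captures $v$ without $u$. Let $\omega$ be the list of their values. It determines $f(u)$ and whether $u,v$ are separated.

At any time, the set $\Sigma$ of values that would be special depends only on the state of $u$ and on whether $v$ is still in its group. These are determined by the earlier special values. Moreover $\mu(\Sigma)\ge1$, and whatever else has happened, the next special value is uniform on $\Sigma$.

We may therefore generate $\omega$ first and the rest of the run afterwards. Given $\omega$, draws in groups not containing $u$ are uniform. A draw in the group containing $u$ is also chosen uniformly, except that if it falls in $\Sigma$ it is replaced by the next entry of $\omega$.

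*A supermartingale.* Fix $\omega$ and take $i=f(u)$. Let $M=e^{2\kappa}/(1-4\kappa)\le e^{10\kappa}$, and let $\Psi'$ be $\Psi$ times $M$ to the number of unused entries of $\omega$.

By (4.1), a draw in a group without $u$ does not increase $\Psi'$ in expectation. In the group containing $u$, a special draw multiplies $\Psi'$ by at most $e^{2\kappa}/M=1-4\kappa$. Using (4.2) for the other draws, the integral of the relative change in $\Psi'$ is at most $4\kappa-4\kappa\mu(\Sigma)\le0$.

So $\Psi'$ is a nonnegative supermartingale. The procedure ends with probability one, and thus

$$\mathbb E\big[\exp(\mathrm{load}(f(u))/(16h))\mid\omega\big]\le e^\kappa M^{h+1}\le e^{21/8}<e^3.$$

By Markov's inequality, $f(u)$ is overloaded with probability at most $1/\Delta$ for every $\omega$. Both claims follow. ∎

### 4.3 A Reserve Labeling

The nodes of overloaded labels need somewhere to go. We use the eviction procedure of Makarychev and Makarychev [11], and repeat their argument in order to track assignment costs.

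**Reserve Procedure:**
- Give each label an empty queue, and declare all nodes *waiting*.
- While some node is waiting:
  - Choose a cell $Q$ of depth $h$ and $t\in(0,1]$ uniformly at random.
  - Append the waiting nodes with $x(Q,u)\ge t$, as one batch, to the queue of the label of $Q$. They stop waiting.
  - While that queue has load more than $6$, remove its oldest batch and declare its nodes waiting.
- Let $g(u)$ be the label whose queue holds $u$.

**Lemma 4.3.** *The procedure runs in expected polynomial time, and $g$ has violation at most $6$. Moreover, $\Pr[g(u)=i]\le2x_i(s_0,u)$ and $\Pr[g(u)\ne g(v)]\le2\rho_h(u,v)$.*

*Proof.* Let $n_h$ be the number of cells of depth $h$. In each step, a waiting node $u$ is placed with probability $1/n_h$, and is placed on label $i$ with probability $x_i(s_0,u)/n_h$. A batch has load at most $2$ by Lemma 3.2. So it is removed only after later batches of total load more than $4$ have joined its queue.

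We claim that, from any configuration, each node is placed at most twice in expectation during the next $r$ steps. This is trivial for $r=0$. If it holds for $r-1$, then the expected load appended to label $i$ in $r-1$ steps is at most $2\psi_i(s_0,V)\le2$. Whatever the history, a new batch is then removed within $r-1$ steps with probability at most $1/2$. So the number of placements of a node in $r$ steps is dominated by a geometric variable of mean $2$, which proves the claim.

Each node therefore waits for at most $2n_h$ steps in expectation. This bounds the running time and $\Pr[g(u)=i]$. Finally, $u$ and $v$ move together until a step at which both are waiting and exactly one is placed. A step at which both are waiting has this effect with probability $\rho_h(u,v)/n_h$. ∎

### 4.4 The Algorithm

**Algorithm 1**
- Build $T$ and $R$, solve the linear program, and run the Cutting Procedure.
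- Independently compute $f$ by Top-Down Rounding and $g$ by the Reserve Procedure.
- If $\sigma\ge\Delta$, output $g$.
- Otherwise output $F$, where $F(u)=g(u)$ if $f(u)$ is overloaded and $F(u)=f(u)$ if it is not.

*Proof of Theorem 1.1.* If $\sigma\ge\Delta$, then $\lambda_h=\Delta$. Lemma 4.3 gives violation at most $6$ and expected cost at most $2(A+B)$.

Suppose $\sigma<\Delta$. Every load under $F$ is at most $\Lambda+6=O(\log^2\Delta/\log\sigma)$. The expected assignment cost is at most $3A$.

Call $u$ *moved* if $f(u)$ is overloaded. If exactly one end of an edge $\{u,v\}$ is moved, then $f(u)\neq f(v)$, so $u$ and $v$ were separated. We split according to whether zero, one or two ends are moved. Lemmas 4.1–4.3 and the independence of $f$ and $g$ give

$$\mathbb E\,d(F(u),F(v))\le\sum_j2\lambda_j\rho_j(u,v)+\Delta\cdot\frac2\Delta\sum_j2\rho_j(u,v)+\Delta\cdot\frac1\Delta\cdot2\rho_h(u,v).$$

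Since every $\lambda_j\ge1$, the expected cost of $F$ is at most $8(A+B)$.

In both cases, Lemmas 3.1 and 3.2 give the approximation ratio. Each draw captures a given node of its group with inverse polynomial probability, so the expected running time is as claimed. ∎

## 5 Bicriteria Hardness

### 5.1 A Set System

We start from the standard form of Label Cover obtained from the PCP theorem for 3SAT-5 [7] and parallel repetition [14].

**Theorem 5.1.** *Given a 3-CNF formula of size $N$ and $0<\eta\le1/2$, one can construct in time $N^{O(\log(1/\eta))}$ a simple biregular bipartite graph with sides $U$ and $W$, alphabets $\mathbb Z_q$ and $\Sigma'$, and a map $\pi_{uv}:\mathbb Z_q\to\Sigma'$ for each edge. The degree $D$ of the vertices of $W$ is a power of $5$, and $q,|\Sigma'|,D\le(1/\eta)^{O(1)}$.*

*If the formula is satisfiable, some values $a_u\in\mathbb Z_q$ and $b_v\in\Sigma'$ satisfy $\pi_{uv}(a_u)=b_v$ on all edges. Otherwise, no values do so on more than an $\eta$ fraction of the edges.*

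Number the neighbors of each $v\in W$ by a bijection $\iota_v$ onto $[D]$. Let $\mathcal H$ be a $4$-wise independent family of functions $\Sigma'\to[D]$ with uniform values. Polynomials of degree at most three over a field of characteristic $5$ give such a family, of size $(1/\eta)^{O(1)}$. Put $Y=W\times\mathcal H$ and

$$A(u,a)=\{(v,z)\in Y:\ v\text{ is adjacent to }u,\ z(\pi_{uv}(a))=\iota_v(u)\}.$$

By biregularity, each of these sets has size $|Y|/|U|$. If the formula is satisfiable, the sets $A(u,a_u)$ are pairwise disjoint, because $z(b_v)$ names only one neighbor of $v$.

We say that the system has *precision* $\varepsilon$ if it is built with $\eta=\varepsilon/32$. Let $c_0=1/600$.

**Lemma 5.1 (Overlap Lemma).** *Suppose that the formula is unsatisfiable and the system has precision $\varepsilon$. Let $S$ be a random subset of $U\times\mathbb Z_q$, and let $y\in Y$ be uniform and independent of $S$. Let $Z$ count the pairs $(u,a)\in S$ with $y\in A(u,a)$. If $\mathbb EZ\ge\mu$ and $\varepsilon\le\mu\le1$, then $\mathbb E(Z-1)_+\ge c_0\mu^2$.*

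*Proof.* Condition on $S$ and on the first coordinate $v$ of $y$. Let $\mu_vD$ be the number of pairs $(u,a)\in S$ with $u$ adjacent to $v$, so that $\mu_v$ is the conditional mean of $Z$.

Such a pair has *position* $(\iota_v(u),\pi_{uv}(a))$, whose second coordinate is its *column*. Each position corresponds to an event of probability $1/D$. Distinct positions in one column give disjoint events, and any four columns are independent. Call $v$ *decodable* if $\mu_v>0$ and some column contains at least $\mu_vD/4$ distinct occupied positions.

*Decodable vertices carry little mass.* Give each decodable $v$ such a column as its value. Give each $u$ a random value from $S_u=\{a:(u,a)\in S\}$, if this set is nonempty. At a decodable $v$, at least $\mu_vD/4$ neighbors have a suitable value in $S_u$, and their sets $S_u$ have total size at most $\mu_vD$. By Cauchy–Schwarz, at least $\mu_vD/16$ edges at $v$ are satisfied in expectation. So for every $S$,

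$$\mathbb E_v[\mu_v\mathbf 1(v\text{ decodable})]\le16\eta=\varepsilon/2.\tag{5.1}$$

*The other vertices produce overlap.* Let $\chi(t)=t^2/(100(1+t))$, which is convex and increasing for $t\ge0$. We claim that if $v$ is not decodable, then the conditional mean of $(Z-1)_+$ is at least $\chi(\mu_v)$.

Let $\nu D$ be the number of distinct occupied positions. Then $\mathbb E(Z-1)_+\ge\mu_v-\min\{1,\nu\}$. This is at least $\mu_v/2\ge\chi(\mu_v)$ if $\mu_v\ge2$ or $\nu\le\mu_v/2$.

In the remaining case, every column has fewer than $\nu D/2$ occupied positions. So the columns can be split into two classes, each with at least $\nu D/4\ge\mu_vD/8$ occupied positions. Let $X$ and $X'$ count the positions in the two classes whose events occur, and let $m,m'$ be their means. We have $\mathbb EX^2\le m+m^2$, and likewise for $X'$. By $4$-wise independence and $\mu_v<2$,

$$\Pr[Z\ge2]\ge\frac{(\mathbb E\,XX')^2}{\mathbb E\,(XX')^2}\ge\frac{mm'}{(1+m)(1+m')}\ge\Big(\frac{\mu_v}{8+\mu_v}\Big)^2\ge\frac{\mu_v^2}{100}.$$

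This proves the claim. By (5.1), the mean of $\mu_v\mathbf 1(v\text{ not decodable})$ over $S$ and $v$ is at least $\mu/2$. Jensen's inequality now gives $\mathbb E(Z-1)_+\ge\chi(\mu/2)\ge\mu^2/600$. ∎

### 5.2 The Reduction

Take $\ell$ set systems $(U_j,q_j,Y_j,A_j)$, $1\le j\le\ell$, built from the same formula with precisions to be chosen later. Let $\alpha,\Gamma\ge1$ and $\sigma=2\alpha(\ell+1)$. Define

$$d_j=\Gamma\sigma^{\ell-j}\quad(1\le j\le\ell),\qquad d_{\ell+1}=1.$$

**The graph.** A *job* of depth $j$, for $0\le j\le\ell$, is a sequence $((u_1,b_1),\dots,(u_j,b_j))$ with $(u_t,b_t)\in U_t\times\mathbb Z_{q_t}$. The jobs form a tree under extension, and those of depth $\ell$ are called *complete*.

Each complete job has $\prod_j|Y_j|/|U_j|$ further children, its *tokens*, at depth $\ell+1$. The edges entering depth $j$ have equal weights that sum to $1/d_j$.

**The labels.** Let $\Omega=\prod_j\mathbb Z_{q_j}$ be the set of *colors*. For each $\omega\in\Omega$ there is a label $(\omega,y)$ for every $y\in\prod_jY_j$, and a label $(\omega,J)$ for every job $J$. All capacities are one.

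Two labels are at distance $d_j$ if their colors first differ in coordinate $j$. Distinct labels of the same color are at distance $1$. This is an ultrametric of aspect ratio $d_1$. Note that there are exactly as many labels of the form $(\omega,y)$ as there are tokens.

**The assignment costs.** For a complete job $J$ and a color $\omega$, let

$$\mathrm{Box}(J,\omega)=\prod_{j=1}^\ell A_j(u_j,b_j+\omega_j).$$

Fix a bijection between this box and the tokens of $J$. In color $\omega$, a token may use only the label $(\omega,y)$, where $y$ is its point of the box. A job $J$ may use only the labels $(\omega,J)$. Permitted assignments cost zero, and all others are forbidden.

**Lemma 5.2.** *If the formula is satisfiable, then $OPT\le\ell+1$.*

*Proof.* Take satisfying values $a_u$ in each system. Give a job of depth $j$ the color with $\omega_t=a_{u_t}-b_t$ for $t\le j$ and zeros elsewhere. Give each token the color of its job. An edge entering depth $j$ then has length at most $d_j$, so each depth costs at most one.

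Suppose that two complete jobs have the same color and intersecting boxes. The sets $A_j(u,a_u)$ are disjoint, so the jobs agree in every $u_j$. Since their colors agree, they also agree in every $b_j$. Hence no label is used twice. ∎

Now fix any labeling of cost at most $\alpha(\ell+1)$. An edge entering depth $j$ is *broken* if the colors of its ends differ in one of the first $j-1$ coordinates. Such an edge has length at least $d_{j-1}$. A complete job is *intact* if its path to the root has no broken edge.

The fractions of broken edges at depths $1,\dots,\ell$ sum to at most $\alpha(\ell+1)/\sigma=1/2$. So at least half of the complete jobs are intact. Likewise, at most an $\alpha(\ell+1)/\Gamma$ fraction of the token edges are broken.

**Definition 5.1.** Let $J$ be a job of depth $j$, and let $\zeta=(\omega_t,y_t)_{t>j}$. Let $\xi(J,\zeta)$ count the intact complete jobs extending $J$ such that, for all $t>j$, their color has $t$th coordinate $\omega_t$ and $y_t\in A_t(u_t,b_t+\omega_t)$. Let $\xi_j$ be the value of $\xi(J,\zeta)$ for uniformly random $J$ and $\zeta$.

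In particular, $\xi_0$ counts the tokens of intact jobs that would occupy a random label $(\omega,y)$ if no token edge were broken. If the labeling has violation at most $C$, all but $C$ of these tokens must have broken edges. Tokens and labels $(\omega,y)$ are equally numerous, so

$$\mathbb E(\xi_0-C)_+\le\alpha(\ell+1)/\Gamma.\tag{5.2}$$

We next relate $\xi_{j-1}$ to $\xi_j$. Choose $J$ of depth $j-1$ and $\omega_j,y_j,\zeta$ uniformly and independently. Call the child $J'=(J,(u,b))$ *active* if its own color has $j$th coordinate $\omega_j$ and $y_j\in A_j(u,b+\omega_j)$. Intact jobs extending $J'$ share its $j$th color coordinate. Therefore

$$\xi_{j-1}=\sum_{J'\text{ active}}\xi(J',\zeta).\tag{5.3}$$

Given $J$ and $\zeta$, each of the $q_j|U_j|$ children is active with probability $1/(q_j|U_j|)$. Hence every function $F$ satisfies

$$\mathbb E\sum_{J'\text{ active}}F(\xi(J',\zeta))=\mathbb E\,F(\xi_j).\tag{5.4}$$

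In particular, $\mathbb E\xi_j=\mathbb E\xi_\ell\ge1/2$ for all $j$.

Let $Z_t$ count the active children with $\xi(J',\zeta)\ge t$. By (5.4), $\mathbb EZ_t=\Pr[\xi_j\ge t]$. This variable has the form required by the Overlap Lemma for system $j$. Indeed, let $S$ consist of the pairs $(u,b+\omega_j)$ for the children with color coordinate $\omega_j$ and $\xi(J',\zeta)\ge t$. This set does not depend on $y_j$.

### 5.3 Amplifying the Overlap

**Lemma 5.3.** *Let $\tau,r\ge1$ be integers, and let $K=2^r$. One can choose $\ell\le9600\tau+r$ and precisions $\varepsilon_1,\dots,\varepsilon_\ell$, depending only on $\tau$ and $r$, with*

$$\sum_j\log(2/\varepsilon_j)=O\big(K+\tau r+(\tau+r)\log(2\tau)\big),$$

*such that if the formula is unsatisfiable, then $\mathbb E(\xi_0-K\tau)_+\ge2^{-5K}$ for every labeling of cost at most $\alpha(\ell+1)$.*

*Proof.* We move from depth $\ell$ toward the root. A *step* replaces $\xi_j$ by $\xi_{j-1}$ and uses system $j$. Write $\xi$ for the current variable and $\Phi(t)=\mathbb E(\xi-t)_+$. For $t\ge0$, the function $(\cdot-t)_+$ is superadditive on nonnegative numbers. So by (5.3) and (5.4), no step decreases $\Phi(t)$.

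*Phase one.* Take $8\tau/c_0$ steps with precision $1/(8\tau)$. Let $P=\Pr[\xi\ge1]$. A step changes $P$ to $\Pr[Z_1\ge1]=P-\mathbb E(Z_1-1)_+$, so $P$ never increases. While $P\ge1/(8\tau)$, the Overlap Lemma bounds the new value by $P-c_0P^2$, and so $1/P$ grows by at least $c_0$. At the end of the phase $P\le1/(8\tau)$, and therefore

$$\Phi(2\tau)\ge\mathbb E\xi-2\tau P\ge1/4.$$

*Phase two.* Define $t_s=(2^s+1)\tau$, and define $\beta_0=1/4$ and $\beta_{s+1}=\beta_s^2/8^s$. We have just shown that $\Phi(t_0)\ge\beta_0$. For $s=0,\dots,r-1$, stage $s$ consists of

$$\Big\lceil\frac{4\tau}{c_02^s}\Big\rceil\text{ steps with precision }\mu_s=\frac{\beta_s}{2^{s+1}\tau}.$$

Assume that $\Phi(t_s)\ge\beta_s$ when the stage begins. We show that $\Phi(t_{s+1})\ge\beta_{s+1}$ when it ends.

If $\Phi(t_{s+1})$ ever reaches $\beta_s/2$, we are done, since $\beta_s/2\ge\beta_{s+1}$. Otherwise, throughout the stage,

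$$\Pr[\xi\ge t_s]\ge\frac{\Phi(t_s)-\Phi(t_{s+1})}{t_{s+1}-t_s}\ge\mu_s.$$

Suppose that $v_1,v_2,\dots$ are nonnegative and that exactly $Z$ of them are at least $t_s$. Then

$$\Big(\sum_iv_i-t_{s+1}\Big)_+\ge\sum_i(v_i-t_{s+1})_++\tau(Z-1)_+.$$

For $Z\le1$ this is superadditivity. For $Z\ge2$ we use $t_{s+1}=2t_s-\tau$, which gives

$$\sum_i\min\{v_i,t_{s+1}\}-t_{s+1}\ge(Z-2)t_s+\tau\ge(Z-1)\tau.$$

Apply this inequality to (5.3). By (5.4) and the Overlap Lemma, each step increases $\Phi(t_{s+1})$ by at least $\tau c_0\mu_s^2$. The whole stage increases it by at least

$$\frac{4\tau}{c_02^s}\cdot\tau c_0\cdot\frac{\beta_s^2}{4^{s+1}\tau^2}=\beta_{s+1}.$$

Solving the recurrence gives $\log(1/\beta_s)=5\cdot2^s-3s-3$. So after the last stage, $\Phi(K\tau)\ge\Phi(t_r)\ge2^{-5K}$.

The number of steps is at most $16\tau/c_0+r=9600\tau+r$. Phase one contributes $O(\tau\log(2\tau))$ to the sum of $\log(2/\varepsilon_j)$. Stage $s$ contributes $O\big((\tau2^{-s}+1)(2^s+\log(2\tau))\big)$. Adding these gives the stated bound. ∎

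*Proof of Theorem 1.2.* Let $c=10^{-5}/40$. Let $K=2^r$ be the largest power of two that is at most $(\log\Delta)/10$, and let $\tau=\lfloor10^{-5}\log\Delta/\log\alpha\rfloor$. The upper bound on $\alpha$ gives $\tau\ge r\ge1$. Use the systems of Lemma 5.3, with $\Gamma=\sigma2^{5K}$ and $c^*=\ell+1$.

We have $\ell\le9601\tau\le\log\Delta/(10\log\alpha)$. Since $\alpha\ge\log\Delta$, it follows that $\sigma=2\alpha(\ell+1)\le\alpha^2$. The aspect ratio is therefore

$$\sigma^\ell2^{5K}\le\Delta^{1/5}\Delta^{1/2}\le\Delta.$$

Both $r$ and $\log(2\tau)$ are $O(\log\alpha)$, so the sum in Lemma 5.3 is $O(\log\Delta)$. The size of the instance is polynomial in the product of the sizes of the systems, so it can be built in time $N^{O(\log\Delta)}$.

The satisfiable case is Lemma 5.2. In the unsatisfiable case, suppose that a labeling of cost at most $\alpha c^*$ has violation at most $K\tau$. Then (5.2) gives $\mathbb E(\xi_0-K\tau)_+\le2^{-5K}/2$, contradicting Lemma 5.3. Finally, $K\tau\ge c\log^2\Delta/\log\alpha$. ∎

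*Proof of Corollary 1.1.* For the algorithm, take $\sigma=\lceil\log(nk)\rceil$ in Theorem 1.1.

For the lower bounds, fix an integer $a\ge1$. Apply Theorem 1.2 with $\log\Delta=\lceil\log N\rceil^a$ and $\alpha=\lceil\log N\rceil^{(a+2)\lceil b\rceil}$, which are admissible for large $N$. Add $\Delta$ forbidden labels of one color, so that the aspect ratio is at most $k$. Then $\log\Delta\le\log(nk)=O(\log^{a+1}N)$.

For large $N$, the algorithm's ratio is below $\alpha/2$. So on satisfiable formulas it finds a labeling of cost at most $\alpha c^*$ with probability at least $1/2$. If its violation were at most $c\log^2\Delta/\log\alpha$, it would decide satisfiability in randomized quasi-polynomial time. For $a=1$ this threshold tends to infinity and is $\Omega_b(\log^2\Delta/\log\log(nk))$. For sufficiently large $a$ it is $\omega((\log k)^{2-\epsilon})$. ∎

### 5.4 Constant Violation

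*Proof of Theorem 1.3.* Use the reduction with $\ell=1$, $\Gamma=\Delta$ and $\alpha=\Delta/K^{c'K}$. Build the single set system with $\eta=1/(2K^3)$ and a $K$-wise independent family $\mathcal H$. This takes polynomial time, and Lemma 5.2 still applies.

Suppose that the formula is unsatisfiable, and consider a labeling of cost at most $2\alpha$. All complete jobs are intact, so $\xi_0=Z_1$ has mean one. Let $S$ be the random set that defines $Z_1$, and use the notation from the proof of Lemma 5.1. Call $v$ *rich* if it has $K$ occupied columns, or a position shared by $K$ pairs. Conditioned on $S$ and a rich $v$, we have $\xi_0\ge K$ with probability at least $D^{-K}$.

Give every $u$ with $S_u\ne\emptyset$ an arbitrary value from $S_u$. If $v$ is not rich, each of its neighbors has $|S_u|\le K^2$. So at least $\mu_vD/K^2$ of its neighbors receive values, and these values project to fewer than $K$ columns. The most popular column satisfies at least $\mu_vD/K^3$ edges at $v$. Hence

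$$\mathbb E[\mu_v\mathbf 1(v\text{ not rich})]\le K^3\eta=1/2.$$

Since $\mathbb E\mu_v=1$ and $\mu_v\le q$, the vertex $v$ is rich with probability at least $1/(2q)$. Thus

$$\mathbb E(\xi_0-(K-1))_+\ge\frac1{2qD^K}>2K^{-c'K}=\frac{2\alpha}\Gamma$$

for a sufficiently large absolute constant $c'$. By (5.2), some label receives at least $K$ nodes. ∎

## 6 Open Questions

Theorem 1.2 stops at $\alpha=\Delta^{c/\log\log\Delta}$. At $\alpha=\sqrt\Delta$, for example, and provided that $\alpha\ge\log^3(nk)$, Theorem 1.1 gives violation $O(\log\Delta)$. The reduction of Section 5.4 forces only $\Omega(\log\Delta/\log\log\Delta)$.

**Open Question 1.** *What is the exact tradeoff for ratios between $\Delta^{c/\log\log\Delta}$ and $\Delta$?*

Our rounding loses only a constant factor against the linear program. The factor $\log n$ in the ratio comes entirely from replacing the graph by a tree.

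**Open Question 2.** *On grids, which arise in image segmentation, can the violation of Theorem 1.1 be achieved in polynomial time with ratio $\sigma\cdot\mathrm{polylog}(k\Delta)$?*
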